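# THE WORST-CASE TAIL OF THE RESUBSTITUTION ERROR ESTIMATE FOR LINEAR RULES WITH MANY CLASSES

Claude

*Autonomous unpublished manuscript*

Upper and lower bounds are proved for the worst-case probability that the resubstitution estimate of an $M$-class linear rule misses the conditional probability of error by $\epsilon$. In every fixed dimension $d\ge2$ the bounds have the same exponential factor, and their prefactors have asymptotically equal logarithms whenever $n\epsilon^2/(M\log M)\to\infty$. The dependence on $M$ rests on a new, nearly exact count of the labelings produced by linear rules.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),\ldots,(X_n,\theta_n)$ be independent and identically distributed, with the state $\theta$ in $\{1,\ldots,M\}$, $M\ge2$. A rule $g$ is built from the last $n$ pairs. Its conditional probability of error and its resubstitution estimate are

$$L_n=P\{g(X)\ne\theta\mid\text{data}\},\qquad \hat L_n=\frac1n\sum_{i=1}^n I_{\{g(X_i)\ne\theta_i\}}.$$

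For linear rules with $d$ features, Devroye and Wagner [1] deduced from the inequality of Vapnik and Chervonenkis [2] that

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le4M(1+(2n)^d)^{M-1}e^{-n\epsilon^2/8M^2}.$$

To describe later work, fix $d\ge2$ and put

$$D=(d+1)(M-1)-1,\qquad r=\lceil d/2\rceil,\qquad u=1+n\epsilon^2/M.$$

The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

Devroye [3] obtained the exponent $2n\epsilon^2$. Talagrand [4] sharpened the polynomial factor for classes whose $\delta$-covering numbers are at most $(V/\delta)^D$. Covering numbers follow from counts of labelings by Haussler's method [5]. Linear rules label $N\ge M$ points in at most $(CMN)^D$ ways by a hyperplane arrangement argument (see Onn and Schulman [6]). The compression scheme of Daniely and Shalev-Shwartz [7] lowers this to about $(CN)^D$, which corresponds to $V$ of order $M$. Even if Talagrand's constant is taken to be linear in $V$, the resulting bound is

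$$C^M\,M^{D}\,u^{D-1/2}\,e^{-2n\epsilon^2}.\tag{1}$$

We know of nothing better for $d\ge3$. In the plane, better counts of partitions are known [8, 9].

As for lower bounds, Liu and Li [10] identify $D$ as the Natarajan dimension when $M\ge3$ and the weight vectors are distinct. The construction of Csikós, Mustafa and Kupavskii [11] shows that $n\epsilon^2$ must be at least of order $M\log M$ when $d\ge4$, and Anthony [12] carries this over to nearest-neighbor rules. Kontorovich and Larsen [13] treat two classes. These results do not determine how the tail depends on $M$.

We show that the coefficient $M^D\approx M^{(d+1)M}$ in (1) can be replaced by $M^{(r-1)M}\min(u,M)^M$, and that this is the true coefficient up to factors of lower order.

## 2. Main Results

Fix measurable features $\phi_1,\ldots,\phi_d$ and let $\phi_0\equiv1$. A *linear rule* assigns to $x$ the first class $j$ that maximizes the score $\sum_{k=0}^d w_{jk}\phi_k(x)$. The weights may be any Borel functions of the data.

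Let $\log^*M$ be the number of iterations of $s\mapsto\lceil\log_2s\rceil$ that lead from $M$ to $1$. We write $K$ for a quantity of the form $C^{\log^*M}$ when $d\ge3$, and for a constant when $d=2$. Define

$$\Phi(u)=M^{(r-1)M}\min(u,M)^M\,u^D.$$

For $\epsilon\le1/2$ let $h(\epsilon)=\min_p \mathrm{kl}(p+\epsilon\,\|\,p)$, where kl is the binary relative entropy. For $\epsilon>1/2$ let $h(\epsilon)=2\epsilon^2$. Then $2\epsilon^2\le h(\epsilon)\le2\epsilon^2+C\epsilon^4$. All proofs are in the Appendix.

**Theorem 1.** For all $n$, $M$ and $\epsilon>0$, every distribution and every linear rule,

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le K^M\,\Phi(u)\,u^{-1/2}\,e^{-nh(\epsilon)}.$$

In particular,

$$E(L_n-\hat L_n)^2\le\frac{(r-1)M\log M+CM\log\log4M}{2n},\tag{2}$$

and for $d=2$ the right side can be replaced by $CM/n$. The bound (1) gives $d+1$ in place of $r-1$. For large $M$, the sample size that guarantees a given accuracy is therefore divided by 4 when $d=3$, by 5 when $d=4$, and by more than 2 in every higher dimension.

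Now let the features be the coordinates of $\mathbb R^d$, and define the worst-case prefactor

$$Q=e^{nh(\epsilon)}\sup P\{|L_n-\hat L_n|\ge\epsilon\},$$

where the supremum is over all distributions and linear rules. Theorem 1 says that $Q\le K^M\Phi(u)/\sqrt u$.

**Theorem 2.** For all $n$, $M$ and $0<\epsilon\le1/2$:

(i) $Q\ge C^{-M}u^{D-1/2}$.

(ii) $Q\ge C^{-M}\min(M,\,u/\log2u)^{rM}\,u^{D-1}$.

(iii) If $d\ge3$ and $u=z\log M$ with $C\le z\le M$, then $Q\ge M^{-CM\log\log z/\log z}\,\Phi(u)$.

For $u\ge M\log M$, part (ii) matches Theorem 1 within a factor $K^M\sqrt u$. More generally, if $\epsilon\le 1/2$ and $n\epsilon^2/(M\log M)\to\infty$, with $M$ bounded or not, then

$$\log Q\sim(r-1)M\log M+M\log\min(u,M)+(D-\tfrac12)\log u.\tag{3}$$

For example, if $n\epsilon^2=M^{1+\beta}$ with $\beta>0$ fixed and $M\to\infty$, then

$$\frac{\log Q}{M\log M}\to\lceil d/2\rceil-1+\min(\beta,1)+(d+1)\beta.$$

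The three terms of (3) come from choosing the coarse arrangement of the decision regions, attaching states to the regions, and adjusting their boundaries. The second choice is exhausted near $n\epsilon^2=M^2$, which causes the change of slope at $\beta=1$.

The geometric ingredient is the following count. Let $G(N)$ be the largest number of labelings of $N$ points of $\mathbb R^d$ by $M$-class linear rules.

**Theorem 3.** For $N\ge M$,

$$G(N)\le K^M M^{rM}(N/M)^D.$$

For $N\ge CM$, also $G(N)\ge C^{-M}M^{rM}(N/M)^D$.

For $d\ge3$, $M\ge C$ and $n\ge CM\log M$, there are also a distribution and a linear rule with

$$E(L_n-\hat L_n)\ge c\sqrt{M\log M/n}.\tag{4}$$

Thus (2) has the right order. For $d\ge4$ this also follows from [11]. We do not prove that the constant $r-1$ in (2) is attained, since Theorem 2 is not sharp when $n\epsilon^2$ is a bounded multiple of $M\log M$. We also leave open whether $\log^*M$ can be removed, and we do not track the dependence of $C$ on $d$.

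## 3. Appendix

We replace $X$ by its feature vector in $\mathbb R^d$. On a finite set of points, ties between scores can be removed, without changing the labels, by perturbing the constant terms.

Let $\nu$ be the law of $(X,\theta)$, and put

$$A_g=\{(x,y):g(x)=y\},\qquad\Gamma(f)=\sum_{i=1}^n\big(f(X_i,\theta_i)-\nu f\big).$$

Then $n(L_n-\hat L_n)=\Gamma(I_{A_g})$. We use the following fact three times, in the manner of [7].

**(H)** *If finitely many closed convex sets in $\mathbb R^p$ have a common point, then some at most $p$ of them have an intersection with the same point of least norm.*

This is Helly's theorem, applied to the sets and the open ball of points of smaller norm.

For $t>0$ let

$$\psi(t)=\max_{0\le p\le1}\{\log(1+p(e^t-1))-tp\}.$$

The maximizer is $p_t=1/t-1/(e^t-1)$. The derivative $\psi'$ is continuous and positive, behaves like $t/4$ at $0$, and tends to $1$ at infinity. For $\epsilon\le1/2$ choose $t$ with $\psi'(t)=\epsilon$. Then $t\epsilon-\psi(t)$ equals $\mathrm{kl}(p_t+\epsilon\,\|\,p_t)$ and is at most $\mathrm{kl}(p+\epsilon\,\|\,p)$ for every $p$, so it equals $h(\epsilon)$. Moreover, $p_t$ and $p_t+\epsilon$ stay away from $0$ and $1$. For $1/2<\epsilon\le1$ choose $t=4\epsilon$ and use $\psi(t)\le t^2/8$. In both cases

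$$c\epsilon\le t\le C\epsilon,\qquad t\epsilon-\psi(t)\ge h(\epsilon),\qquad\psi(t)\ge c\epsilon^2.$$

The case $\epsilon>1$ is trivial.

Suppose $t\|f\|_\infty\le C$, and let $\Lambda(f)=\log\nu e^{t(f-\nu f)}$. For every real $x$ and every $\Lambda\ge\Lambda(f)$,

$$P\{\Gamma(f)\ge x\}\le C\,e^{-tx+n\Lambda}/\sqrt{1+n\Lambda}.\tag{5}$$

This is a form of the missing factor in Hoeffding's inequality [14]. To prove it, tilt $\nu$ by $e^{tf}$. The left side is $e^{-tx+n\Lambda(f)}$ times the tilted mean of $e^{-t(\Gamma(f)-x)}I_{\{\Gamma(f)\ge x\}}$. Let $\sigma^2$ be the tilted variance of $f$. By the Berry–Esseen theorem, $\Gamma(f)$ falls in any interval of length $1/t$ with tilted probability at most $C/(t\sigma\sqrt n)$. The mean is therefore at most $\min(1,C/(t\sigma\sqrt n))$. All tilts between $0$ and $t$ have comparable densities, hence comparable variances, so $t^2\sigma^2\ge c\Lambda(f)$. Finally, $e^y/\sqrt{1+y}$ increases for $y\ge0$.

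Let $\chi(y)=e^{ty}-1-(e^t-1)y$, which vanishes at $0$ and $1$. Since $e^{-tp}(1+p(e^t-1))\le e^{\psi(t)}$ for every real $p$, we also have

$$e^{\Lambda(f)}\le e^{\psi(t)}+e^{-t\nu f}\,\nu\chi(f).\tag{6}$$

### Proof of Theorem 1

We use the upper bound of Theorem 3, which is proved independently below. Put $v=(d+2)M$.

*Records.* The *record* of a rule on a sequence $S$ of pairs $(x_i,y_i)$ consists of the unlabeled partition of the indices by the value of $g(x_i)$, together with the set of correctly classified indices. We claim that

$$\text{there are at most }K^M\Phi(N/M)\text{ records on }N\ge M\text{ pairs.}\tag{7}$$

For $N\ge M^2$ this follows directly from Theorem 3. Otherwise, note that a partition with $k$ parts gives $k!$ labelings by $k$-class rules. By Theorem 3 and $(M/k)^k\le e^M$, there are at most $K^MM^{(r-1)M}(N/M)^D$ partitions. In a part of size $N_j$, the correct indices are all those with one particular state, or there are none. So each partition carries at most $\prod_j2N_j\le(2N/k)^k\le(CN/M)^M$ records. This proves (7).

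*Reconstruction.* Given a record, take the weights of least norm, one vector for each part, under which every $x_i$ is won by its own part with margin at least $1$. The *reconstructed set* consists of the pairs $(x,y)$ for which some part wins strictly at $x$ and contains a correct index with state $y$. It agrees with $A_g$ on $S$.

Choose at most $(d+1)M$ indices by (H). Add one index from each part, taking a correct one if possible. We call this set of at most $v$ indices a *core*. Every subsequence containing the core gives the same weights and the same reconstructed set. The record on such a subsequence therefore determines the whole record on $S$.

Fix $g$, and suppose $S$ consists of some fixed pairs and $N$ independent pairs of law $\nu$. Its reconstructed set $A$ satisfies

$$E\,\nu(A\triangle A_g)\le v/(N+1).\tag{8}$$

Indeed, append one more random pair. It can lie in $A\triangle A_g$ only if deleting it changes the reconstructed set. At most $v$ of the $N+1$ exchangeable pairs have that property.

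*A chain of approximations.* Let $q=\lceil\log_2(1/\epsilon)\rceil+1$ and $N_k=8^k\lceil vu\rceil$. Then $2/\epsilon\le2^q\le4/\epsilon$ and $N_q-N_{q-1}\ge n+v$.

Draw $N_q$ auxiliary pairs of law $\nu$, independently of the data. For $0\le k<q$ let $S_k$ be the first $N_k$ of them. Let $S_q$ consist of all of them and the data. Write $A_k$ for the set reconstructed from the record of $g$ on $S_k$. Given the data, (8) and Markov's inequality show that, with probability at least $1/2$,

$$\nu(A_k\triangle A_g)\le4^{1-k}/u\qquad(0\le k\le q).\tag{9}$$

It suffices to bound the probability that (9) holds and $|\Gamma(I_{A_g})|\ge n\epsilon$. On this event $|\Gamma(I_{A_q})|\ge n\epsilon-M$, because $A_q$ and $A_g$ agree on the data and $n4^{1-q}/u\le M$.

Let $\alpha_k=2^{-k}$ for $1\le k<q$ and $\alpha_q=2^{1-q}$. Then $\sum\alpha_k=1$ and $\sum k\alpha_k\le2$. Put

$$f_k=I_{A_0}+(I_{A_k}-I_{A_{k-1}})/\alpha_k.$$

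Since $\sum\alpha_kf_k=I_{A_q}$, some $k$ satisfies

$$|\Gamma(f_k)|\ge x_k:=n\epsilon-M+3(k-2)v/t.$$

Given $S_k$, the function $f_k$ is determined by the record on $S_k$. Call that record *admissible* if $\nu(A_k\triangle A_{k-1})\le20\cdot4^{-k}/u$, as is the case under (9).

For an admissible record, $|f_k|\le2^{k+1}\le C/t$, and $f_k$ takes values in $\{0,1\}$ outside $A_k\triangle A_{k-1}$. On that set $|\chi(f_k)|\le Ct^24^k$. Hence (6) gives $n\Lambda(f_k)\le n\psi(t)+CM$, and the same holds for $1-f_k$. By (5), any fixed function $f$ of this kind satisfies, for any constant $C'$,

$$P\{|\Gamma(f)|\ge x_k-C'v/t\}\le C^Me^{-3kv}u^{-1/2}e^{-nh(\epsilon)}.$$

By (7), there are at most $K^M8^{kv}\Phi(u)$ records on $N_k$ pairs. For $k<q$ the sequence $S_k$ is independent of the data, so level $k$ contributes at most

$$K^M(8/e^3)^{kv}\,\Phi(u)\,u^{-1/2}e^{-nh(\epsilon)}.\tag{10}$$

*The last level.* Pool the data with the last $N_q-N_{q-1}$ auxiliary pairs. We may draw $S_{q-1}$ and the pool first, and then choose the data as a uniform $n$-subset $U$ of the pool.

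Before choosing $U$, fix an admissible record on $S_q$, its function $f$, and a core $I$. The pool has at least $2n+v$ members, so $P\{U\cap I=\emptyset\}\ge2^{-v}$. Replace the members of $U\cap I$ by random members of the pool outside $U\cup I$. This produces a uniform $n$-subset avoiding $I$, and changes $\Gamma(f)$ by at most $C'v/t$. Therefore

$$P\{|\Gamma(f)|\ge x_q\}\le2^vP\{|\Gamma(f)|\ge x_q-C'v/t,\ U\cap I=\emptyset\}.$$

Sum over the records and take expectations. Records whose cores avoid $U$ restrict injectively to records on the $N_q$ auxiliary pairs, with $f$ unchanged. Those pairs are independent of the data, so (10) also holds for $k=q$. Since $8<e^3$, summing over $k$ completes the proof. Q.E.D.

### Proof of Theorem 2

*A second moment bound.* Let $\mathcal G$ be a finite family of fixed linear rules that agree at some point, and let $\nu_0$ be a probability measure on pairs. For a small constant $c_0$, put

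$$W=\max_{g\in\mathcal G}\sum_{g'\in\mathcal G}\exp\{-c_0Mu\,\nu_0(A_g\triangle A_{g'})\}.$$

We claim that

$$Q\ge C^{-M}|\mathcal G|/(Wu),\tag{11}$$

with $\sqrt u$ in place of $u$ if $\nu_0(A_g)$ does not depend on $g$.

Keep a fraction at least $1/(2\sqrt u)$ of $\mathcal G$ on which $\nu_0(A_g)$ varies by at most $u^{-1/2}$. In the constant case keep all of $\mathcal G$. Choose a constant $\gamma>0$ with $2\gamma\le p_t$ and $p_t+\epsilon\le1-2\gamma$. Form $\nu$ from $\gamma\nu_0$ by adding two atoms at the common point, one always classified correctly and one never. Their masses can be chosen so that $|\nu(A_g)-p_t|\le\gamma u^{-1/2}$ for every retained $g$.

Let $E_g=\{\Gamma(I_{A_g})\ge n\epsilon\}$ and $p=\nu(A_g)$. Applying Stirling's formula to the first $\lceil\min(1/\epsilon,\sqrt n)\rceil$ terms of the binomial tail gives the standard bound

$$P(E_g)\ge c\,e^{-n\,\mathrm{kl}(p+\epsilon\|p)}/\sqrt{1+n\epsilon^2},$$

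with bounded $n$ covered by the choice of $c$. The function

$$\mathrm{kl}(p+\epsilon\,\|\,p)=\int_0^\epsilon\frac{(\epsilon-s)\,ds}{(p+s)(1-p-s)}$$

is least at $p_t$, and its second derivative in $p$ is at most $C\epsilon^2$ in our range. Thus

$$P(E_g)\ge C^{-M}e^{-nh(\epsilon)}/\sqrt{1+n\epsilon^2}.$$

Next apply (5) and (6) to $(I_{A_g}+I_{A_{g'}})/2$. Since $\chi(1/2)\le-t^2/8$,

$$P(E_g\cap E_{g'})\le C\,e^{-nh(\epsilon)-cn\epsilon^2\nu(A_g\triangle A_{g'})}/\sqrt{1+n\epsilon^2}.$$

Consider the rule that selects a retained $g$ maximizing $\Gamma(I_{A_g})$. Then (11) follows from $n\epsilon^2=M(u-1)$ and

$$P\Big(\bigcup_g E_g\Big)\ge\Big(\sum_g P(E_g)\Big)^2\Big/\sum_{g,g'}P(E_g\cap E_{g'}).$$

*The rules.* Give each class a vector $\omega\in\mathbb R^{d+1}$, with coordinates $0,\ldots,d$. Its *cost* at $\tau\in\mathbb R^{d+1}$ is $\max_k(\omega_k-\tau_k)$. Associate with $\tau$ the observation $(R^{\tau_0-\tau_k})_{1\le k\le d}$, and with $\omega$ the weights $-R^{\omega_k}$. The score is then $-R^{\tau_0}\sum_kR^{\omega_k-\tau_k}$. We use only finitely many vectors, so for large $R$ a class of strictly least cost wins. This stretching of coordinates is taken from Pach and Tardos [15] and from [11].

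There will be two *guards* and $m\le M-2$ *movable* classes. Put $H=m+3$.

- A movable class has positions $a_1,\ldots,a_r\in\{1,\ldots,m\}$. For each $j$, every value of $a_j$ is held by exactly one class. The base vector is $(a_1,-a_1,\ldots,a_r,-a_r)$, followed by $-a_1$ if $d$ is even.
- The base vector of guard 1 is $H$ in coordinate 1 and $-H$ elsewhere.
- The base vector of guard 2 is $H$ in coordinate 2 and $-2H$ elsewhere.
- Any remaining class has all coordinates $3H$ and never wins below.

Each $\omega$ is a base vector plus *offsets* in $[0,1/4)$, which are zero unless specified. The *partner* $k'$ of a coordinate $k$ is the other member of its pair $\{2j-2,2j-1\}$. For even $d$, the partner of coordinate $d$ is $0$.

A *test* is a vector $\tau$ together with a state. Unspecified coordinates of $\tau$ equal $H-1$. A rule *passes* the test if it assigns that state. Guard 2 always wins at $\tau_0=1-H$, $\tau_2=H$, which supplies the common point required in (11). The measure $\nu_0$ gives equal mass to each kind of test in use and is uniform within each kind.

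*Threshold tests.* Let $\lambda=\lceil u\rceil$. These tests come in groups. Within a group, $\sigma$ ranges over the values $(i+\frac12)/(8\lambda)$, $0\le i<\lambda$. Each group has its own parameter $\zeta\in\{i/(8\lambda):0\le i<\lambda\}$.

(a) One group has $\tau_0=1-H$, $\tau_1=H+\sigma$, $\tau_2=H$, with state guard 2. Guard 1 gets offset $o_1=\zeta$ in coordinate 1. Put $o_2=0$.

(b) For each $k\notin\{1,2\}$, a group has $\tau_k=-H+\sigma$, $\tau_1=H+1$, $\tau_2=H$, with state guard 2. Guard 1 gets offset $\zeta$ in coordinate $k$.

(c) For each coordinate $k$ and each of the $m$ base values $a$ that movable classes have there, choose $e\in\{1,2\}\setminus\{k,k'\}$. A group has $\tau_k=a+\sigma$, $\tau_{k'}=-a+\frac12$, $\tau_e=H$, with state guard $e$. The movable class with base value $a$ in coordinate $k$ gets offset $o_e+\zeta$ there.

In each group, the guard named as the state has one rival, namely the class receiving the offset. The rival's cost exceeds the guard's by $\zeta-\sigma$. Both costs are below $1/4$, and all other costs are at least $1/2$. So the test is passed exactly when $\zeta>\sigma$.

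There are $D'=(d+1)m+d$ groups and $\lambda^{D'}$ choices of parameters. Each test has mass at least $c/(Mu)$. These tests therefore contribute to $W$ a factor at most

$$\Big(\sum_{i\in\mathbb Z}e^{-c|i|}\Big)^{D'}\le C^M.$$

*Part (i).* Take $m=M-2$, so that $D'=D$, and fix all positions. Use only the threshold tests, splitting the mass of each equally between its two possible winners as states. Then $\nu_0(A_g)=1/2$ for all $g$, and (11) gives (i).

*Position tests.* At $\tau_{2j-2}=a+\frac12$, $\tau_{2j-1}=-a+\frac12$, the winner is the class with $a_j=a$.

Suppose that $m'\ge1$ classes are to be assigned to $m'$ values of $a_j$. Split both sets into corresponding blocks of size

$$b=\min(m',\lceil c_1u/\log2u\rceil),$$

with one smaller block if necessary. Allow all bijections that respect the blocks. There are at least $(b/e^2)^{m'}$ of them. For each $a$, use the above $\tau$ with every state in its block.

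Each such test has mass at least $c/(Mb)$. If $c_1$ is small and $b\ge2$, every position whose class is changed multiplies the corresponding term of $W$ by at most $1/b$. These tests thus contribute a factor at most $2^{m'}$. The same bound is trivial when $b=1$.

*Part (ii).* For $M=2$ this follows from (i). Otherwise take $m'=m=M-2$, and use the threshold tests together with position tests for every $j\le r$. The outcomes of the former depend only on the parameters $\zeta$, and those of the latter only on the positions. Hence the sum defining $W$ factors, and $W\le C^M$. Since $|\mathcal G|\ge(b/e^2)^{rm}\lambda^D$, (11) gives (ii).

*Part (iii).* Put $B=\lfloor z^{1/6}\rfloor$ and $\eta=\log\log B/\log B$. We may assume that $B$ is large. Choose $s$ with $B^s\le M-2<B^{s+1}$. Let $B_1=\cdots=B_{s-1}=B$, let $B_s=\lfloor(M-2)/B^{s-1}\rfloor$, and put $m=\prod_l B_l$. Then

$$B\le B_l\le B^2,\qquad M-m\le3M/B,\qquad s\le\eta\log M.$$

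For each $j=2,\ldots,r$ we define $a_j$ from $a_1$ by a switching network. Write $a_1-1$ with digits $\alpha_l\in\{0,\ldots,B_l-1\}$, where $\alpha_s$ is most significant. Write $a_j-1$ with digits $\beta_l$ in the same ranges, where $\beta_1$ is most significant. At stage $l$, the digit $\beta_l$ is obtained from $\alpha_l$ by a permutation, chosen separately for each value of

$$(\beta_1,\ldots,\beta_{l-1},\alpha_{l+1},\ldots,\alpha_s).$$

A *setting* is a choice of all these permutations in all the networks. The number of settings is

$$\prod_l(B_l!)^{(r-1)m/B_l}\ge(me^{-s})^{(r-1)m}.$$

Fixing the displayed digits defines a rectangle in the $(a_1,a_j)$-plane. The digits $\alpha_l$ and $\beta_l$ divide it into a $B_l\times B_l$ grid. This grid contains one class in each row and each column, placed according to its permutation.

*Freeze* each value of $a_1$, and the class holding it, independently with probability $\eta$. Choose the setting uniformly and independently. A class is *hidden* in a grid if it is not frozen and spans no otherwise empty subgrid with a frozen class.

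We estimate the number of hidden classes by the familiar connection between empty rectangles and successive minima (compare [16]). Suppose a class has $k$ columns to its right. Rank the classes in those columns by their distance from it in rows, breaking ties upward. They appear in uniformly random order, and each left-to-right minimum spans an otherwise empty subgrid with the given class. These minima occur independently, with probabilities $1,1/2,\ldots,1/k$. The class is therefore hidden with probability at most

$$\prod_{i\le k}(1-\eta/i)\le(k+1)^{-\eta}.$$

The average of this over $0\le k<B_l$ is at most $2B^{-\eta}=2/\log B$.

By Markov's inequality, there is a frozen set $F$ with $|F|\le4\eta m$ for which at least half the settings have at most $8(r-1)sm/\log B$ hidden classes, counted over all grids. Fix $F$ and the identities of the frozen classes. Among those settings, keep the ones giving the most common list of positions to the frozen classes. This loses a factor of at most $m^{(r-1)|F|}$.

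We now add *rectangle tests*. Take a frozen class, a grid containing it, and a cell of that grid in a different row and column. Form the smallest rectangle containing the point $(a_1,a_j)$ of the class and that cell. Move its two sides away from the class outward by $1/2$. Define $\tau$ by writing the result as

$$[-\tau_1,\tau_0]\times[-\tau_{2j-1},\tau_{2j-2}],$$

and take the frozen class as the state. That class has cost in $[0,1/4)$. Any other movable class in the rectangle has negative cost, and all remaining classes have cost at least $1/2$. So the test is passed exactly when the subgrid contains no other class.

The minimal failed subgrids reveal the cells of all unfrozen classes that are not hidden. Each hidden class has at most $B^2$ possible rows. Thus at most $e^{16(r-1)sm}$ retained settings give the same outcomes. Keeping one setting for each list of outcomes leaves at least $M^{(r-1)M-C\eta M}$ settings.

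There are at most $(r-1)smB^4$ rectangle tests. For each, $c_0Mu$ times its mass is at least $cz/B^4\ge cB^2$. Their contribution to $W$ is therefore at most

$$(1+e^{-cB^2})^{(r-1)smB^4}\le e^{Csm}.$$

Use also the threshold tests, and position tests for the $m'=m-|F|$ unfrozen values of $a_1$. The three kinds of outcome depend respectively on the setting, on the parameters $\zeta$, and on the assignment of classes to values of $a_1$. These three choices are made separately, so

$$|\mathcal G|/W\ge M^{(r-1)M-C\eta M}\,C^{-M}\,b^{m'}u^{D'}.$$

Now $M-m'\le C\eta M$, $u\le M^2$, $b\ge c\min(u,M)/\log M$, and $\log\log M\le\eta\log M$. The right side is thus at least $M^{-C\eta M}\Phi(u)$, and (11) gives (iii). Q.E.D.

### Proof of Theorem 3

For the lower bound, use the preceding construction with $m=M-2$, all $(m!)^r$ choices of positions, and $\lambda=\lfloor(N-rm)/D\rfloor$. The labels at the $rm$ observations of the position tests determine the positions. The labels at the $D\lambda$ observations of the threshold tests determine the parameters. Hence $G(N)\ge(m!)^r\lambda^D$, which is enough.

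*Reduction to $O(M)$ points.* Fix $N\ge D$ points. Every labeling is realized strictly with the weights of class $M$ equal to zero and $w_{10}=\pm1$. This leaves $D$ free weights. Choose a positive margin attainable in this form for all the labelings. By (H), the least-norm weights attaining that margin are determined by the sign of $w_{10}$, by $D$ of the points, and by their labels. Thus

$$G(N)\le2\binom NDG(D).$$

Since $G$ is nondecreasing, it remains to prove $G(N)\le K^MM^{rM}$ for $N=(d+1)M$. By a small perturbation we may assume that the points are in general position.

For $d=2$, join the points of each class by a path in order of first coordinate. The classes have disjoint convex hulls, so no edges cross. There are at most $C^N$ crossing-free straight-line graphs on $N$ points [8], and at most $M^M$ ways to label the components. This settles the planar case.

For $d\ge3$ we use Matoušek's shallow cutting theorem [17]. For $N'\ge k$ hyperplanes in general position in $\mathbb R^{d+1}$, it covers the points lying above at most $k$ hyperplanes by at most $C(N'/k)^{\lfloor(d+1)/2\rfloor}$ simplices, each crossed by at most $k$ hyperplanes. Call a subset of a finite set in $\mathbb R^{d+1}$ a *cut* if it consists of the points strictly below a nonvertical hyperplane. Cuts survive small perturbations of the points, and $\lfloor(d+1)/2\rfloor=r$. Duality therefore gives the following statement.

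**(S)** *For any $N'$ points in $\mathbb R^{d+1}$ and any $k\ge1$, there are at most $C(1+N'/k)^r$ subsets, each of size at most $2k$, such that every cut of size at most $k$ lies in one of them.*

We fix such a collection for each set system of cuts that can occur.

*Nested sets of classes.* Let $s_0=M$ and $s_l=\lceil\log_2s_{l-1}\rceil$ for $1\le l\le\ell=\log^*M$. Put $k_l=(d+1)s_l^2$.

For each labeling, fix weights that realize it with no equal scores at any point. A class *beats* a set $J$ of classes at a point if its score there exceeds all scores from $J$. We claim that there are nonempty sets

$$J_1\subseteq\cdots\subseteq J_\ell=\{1,\ldots,M\},\qquad|J_l|\le9M/s_l,$$

such that each class outside $J_l$ beats $J_l$ at no more than $k_l$ points.

We sample in the manner of Clarkson and Shor [18], selecting each class with probability $1/s_l$. At any point, the expected number of classes beating the selection is at most $s_l$. The expected number of classes that beat it at more than $k_l$ points is thus at most $Ns_l/k_l=M/s_l$. Add these classes and class 1 to the selection. Some outcome has size at most $3M/s_l$. Let $J_l$ be the union of the first $l$ sets so obtained. The claim follows from $s_{l-1}\ge3s_l/2$ and $s_\ell=1$.

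*Encoding a labeling.* First specify the sets $J_l$, in at most $2^{\ell M}$ ways. After stage $l$, the code will determine

- the winner among $J_l$ at every point, and
- for each $j\notin J_l$, a set $T_j$ of at most $2k_l$ points containing all points where $j$ beats $J_l$.

Initially $J_0=\emptyset$ and every $T_j$ is the whole set. The classes in $J_l$ have at most $p=\lceil9(d+1)M/s_l\rceil$ weights in all. Stage $l$ has three steps.

First, specify the winners among $J_l$. The candidates at a point are its previous winner, if any, and those $j\in J_l\setminus J_{l-1}$ whose $T_j$ contains it. Apply (H) to the requirements that each winner exceed the other candidates by $1$. The winners are then determined by at most $p$ of the at most $N+2Mk_{l-1}$ pairs consisting of a point and a candidate. The number of possibilities is at most

$$\exp(Cp\log 2s_{l-1})\le C^M.$$

Second, let $\xi_i$ be the winning score at $x_i$. It is now a known linear form in the weights of $J_l$. For each $j\notin J_l$ and each $d+2$ points of $T_j$, fix the coefficients $\mu_i$ of their affine dependence, and specify the sign of $\sum\mu_i\xi_i$. There are at most $P=M(2k_{l-1})^{d+2}$ such forms in at most $p$ variables. They have at most

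$$\sum_{i\le p}2^i\binom Pi\le\exp(Cp\log2s_{l-1})\le C^M$$

sign vectors.

These signs determine all cuts of each lifted set $\{(x_i,\xi_i):x_i\in T_j\}$. Indeed, by Helly's theorem it suffices to check this on $d+2$ points. On those points, the vectors $(f(x_i)-\xi_i)_i$ with $f$ affine are exactly the vectors $\rho$ satisfying $\sum\mu_i\rho_i=-\sum\mu_i\xi_i$. Their possible signs depend only on the sign of the right side. On fewer points, every subset is a cut.

Third, update $T_j$ for each $j\notin J_l$. The points where $j$ beats $J_l$ lie in the old $T_j$ and form a cut of its lifted set, of size at most $k_l$. Choose a member of the collection in (S) containing this cut. There are at most $C(1+N/k_1)^r$ choices when $l=1$, and at most $C(k_{l-1}/k_l)^r$ choices afterward.

The last bounds telescope. Over all stages, the number of choices for one class is at most

$$C^\ell(N+k_1)^r\le C^\ell M^r.$$

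The winners at stage $\ell$ are the original labeling. There are consequently at most $C^{\ell M}M^{rM}$ labelings. Q.E.D.

### Proof of (2), (3) and (4)

Theorem 1 gives

$$P\{2n(L_n-\hat L_n)^2\ge y\}\le K^MM^{(r-1)M}(1+y/M)^{(d+2)M}e^{-y}.$$

Take $y_0=(r-1)M\log M+CM\log\log4M$, or $y_0=CM$ when $d=2$. For $y\ge y_0$ the right side is at most $e^{-(y-y_0)/2}$. Integration proves (2).

For (3), pass to subsequences on which $M$ is bounded or tends to infinity. In the first case use Theorem 1 and part (i). In the second case $\log K=o(\log u)$, so Theorem 1 gives the upper estimate. If $d=2$ or $u\ge M\log M$, part (ii) gives the lower estimate with error $O(M\log\log u+\log u)$. Otherwise part (iii) gives it with error $o(M\log M)$, which is negligible because $r\ge2$.

For (4), fix $z$ so large that the bound in (iii) is at least $M^{M/2}$, and choose $\epsilon$ so that $u=z\log M$. Let $Y=\max_g\Gamma(I_{A_g})/n$ for the family and distribution constructed there. If $n\ge CM\log M$, then $\epsilon\le1/2$, and $h(\epsilon)\le2\epsilon^2+C\epsilon^4$ gives

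$$P\{Y\ge\epsilon\}\ge\exp(-2n\epsilon^2+\tfrac14M\log M).$$

Changing one pair changes $Y$ by at most $1/n$. McDiarmid's inequality [19] therefore gives

$$P\{Y\ge\epsilon\}\le\exp(-2n(\epsilon-EY)_+^2)\le\exp(-2n\epsilon^2+4n\epsilon\,EY).$$

Hence $EY\ge M\log M/(16n\epsilon)\ge c\sqrt{M\log M/n}$. For the maximizing rule, $Y=L_n-\hat L_n$. Q.E.D.
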